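# A short proof of the oracle property of the adaptive group bridge for competing risks data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn et al (2018) showed that the adaptive group bridge selects groups and within-group variables consistently for clustered competing risks data with a diverging number of variables. We give a short proof of their oracle theorem. Convexity gives the rate of every global minimizer, and a single stationarity equation gives both levels of selection and the limiting distribution. The only result on the Fine-Gray model that we quote is the fixed-dimensional central limit theorem for the unpenalized score.

We use the original conditions and make explicit that cluster sizes are bounded, that every variable lies in a group, that group weights are bounded away from zero, and that the true coefficients are bounded. The last property is automatic if the variables are time-fixed or the adaptive exponent is at least $1/2$, and it cannot be omitted in general. For $d_m$ variables and $m$ clusters, the condition $d_m^4/m\to0$ is relaxed to $d_m^2/m\to0$.

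**Keywords** Adaptive penalty; competing risks data; convexity; group bridge; oracle property

## 1 Introduction

In many clinical studies, one type of failure prevents another from being observed. After bone marrow transplantation, for example, a patient may die before developing graft-versus-host disease. Fine and Gray (1999) modeled the cumulative incidence of such an event through its subdistribution hazard. Zhou et al (2012) developed a marginal version of the model for patients clustered within centers.

Risk factors often come in groups, and several penalties exploit this structure. Huang et al (2009) introduced the group bridge for linear regression, and Huang et al (2014) proved its group selection consistency for the Cox model in diverging dimension. Wang et al (2009) and Zhou and Zhu (2010) placed adaptive weights (Zou, 2006) inside a square-root group penalty to select within groups as well.

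For the marginal Fine-Gray model, Fu et al (2016) obtained oracle properties with a fixed number of variables. Ahn et al (2018) proposed the adaptive group bridge, and their Theorem 2 gives its rate, selection consistency and asymptotic normality in diverging dimension. Kawaguchi et al (2019) later relied on the score and Hessian estimates of that paper. The proof of Ahn et al (2018) is in an online supplement that was not available to us. Our point of comparison is therefore the work on which their paper builds (Cai et al, 2005; Huang et al, 2014).

We prove all three parts of the theorem, under the conditions summarized in the abstract and listed in the Appendix. Three observations keep the proof short.

1. The penalty is monotone and homogeneous. Together with convexity of the loss, this locates every global minimizer without an expansion of the penalty.
2. One norm of the adaptive weights controls all false selections at once. Zero groups, zero variables within non-zero groups, and overlapping groups need no separate treatment.
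3. The gradient and Hessian of the loss are built from risk-set means and covariances. These can be bounded by reweighting and by leaving out one cluster. No third derivatives are needed, and the score is never linearized in growing dimension.

Several ingredients are borrowed. Localization by convexity is classical (Hjort and Pollard, 1993), as is deriving sparsity from first-order conditions (Fan and Li, 2001; Zou, 2006). The multiplicative comparison of Hessians is in the spirit of Huang et al (2013). Hou et al (2017) bounded the Fine-Gray score with estimated weights for independent high-dimensional data.

Section 2 describes the model and states the results, and Section 3 concludes. The conditions and all proofs are in the Appendix.

## 2 Methods

### 2.1 Notations

There are $m$ independent and identically distributed clusters. Individual $j=1,\dots,n_i$ of cluster $i$ has event time $T_{ij}$, cause $\epsilon_{ij}\in\{1,2\}$, censoring time $C_{ij}$, and a vector $Z_{ij}(t)$ of $d=d_m$ external variables. Dependence within a cluster is arbitrary. Each $C_{ij}$ is independent of $(T_{ij},\epsilon_{ij},Z_{ij})$, and $G(t)=P(C_{ij}\ge t)$ has Kaplan-Meier estimator $\hat G$. Time is restricted to $[0,\tau]$, where $P(T_{ij}>\tau)>\delta>0$ and $P(C_{ij}>\tau)>\delta_c>0$. Let

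$$X_{ij}=T_{ij}\wedge C_{ij},\qquad \Delta_{ij}=I(T_{ij}\le C_{ij}\wedge\tau,\ \epsilon_{ij}=1),$$

$$N_{ij}(t)=I(T_{ij}\le t,\ \epsilon_{ij}=1),\qquad Y_{ij}(t)=1-N_{ij}(t-).$$

The cumulative incidence of cause 1 is assumed to satisfy

$$F_1(t\mid Z_{ij})=1-\exp\Big\{-\int_0^t\lambda_{10}(u)e^{\beta_0^TZ_{ij}(u)}du\Big\}.$$

The groups $A_1,\dots,A_K\subset\{1,\dots,d\}$ may overlap. Let $B_1=\{j:\beta_{j0}\ne0\}$, and let $B_2$ be its complement. The groups that meet $B_1$ are $A_1,\dots,A_{K_1}$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The relation $x\lesssim y$ means that $x$ is at most a constant, free of $m$, times $y$. We write $x\asymp y$ if $x\lesssim y\lesssim x$. Throughout,

$$a=\sqrt{d/m}.$$

### 2.2 The marginal Fine-Gray model

Let $w_{ij}(t)=I(C_{ij}\ge T_{ij}\wedge t)G(t)/G(X_{ij}\wedge t)$, and define $\hat w_{ij}$ in the same way with $\hat G$. The negative log pseudo-likelihood is the smooth convex function

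$$l(\beta)=-\sum_{i,j}\Delta_{ij}\Big[\beta^TZ_{ij}(X_{ij})-\log\sum_{i',j'}\hat w_{i'j'}(X_{ij})Y_{i'j'}(X_{ij})e^{\beta^TZ_{i'j'}(X_{ij})}\Big].$$

The matrices $\Omega$ and $\Gamma$ and Conditions (C0)–(C7) are given in the Appendix. Zhou et al (2012) showed that, if the dimension and the law of a cluster do not depend on $m$, then under (C0)–(C3)

$$m^{-1/2}\nabla l(\beta_0)\to_d N(0,\Gamma).\tag{1}$$

We use (1) only to identify a limiting distribution. What we need in diverging dimension is the following lemma.

**Lemma 1** *Assume (C0), (C1), (C3), $d^2/m\to0$ and $\|\beta_0\|_1=O(1)$. Then*

$$\|\nabla l(\beta_0)\|=O_p(ma),\qquad \sup_{\|\beta-\beta_0\|\le m^{-1/4}}\|m^{-1}\nabla^2l(\beta)-\Omega\|\to_p0.$$

### 2.3 The adaptive group bridge

Fix $0<\gamma<1$ and $\nu>0$, and let $\tilde\beta$ be an initial estimator. The adaptive group bridge estimator $\hat\beta$ minimizes

$$\mathcal L_m(\beta)=l(\beta)+P_m(\beta),\qquad P_m(\beta)=\lambda_m\sum_{k=1}^Kc_k\Big(\sum_{j\in A_k}\omega_j|\beta_j|\Big)^\gamma,\qquad \omega_j=|\tilde\beta_j|^{-\nu}.$$

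If $\tilde\beta_j=0$, then $\beta_j$ is constrained to be zero and its terms are omitted. We also use the condition

(B) $\max_j|\beta_{j0}|=O(1)$.

**Theorem 1** *Assume (C0)–(C7) and (B). With probability tending to one, $\mathcal L_m$ attains its global minimum. Any global minimizer $\hat\beta$ has the following properties.*

1. *Consistency: $\|\hat\beta-\beta_0\|=O_p(\sqrt{d_m/m})$.*
2. *Individual variable selection consistency: $P(\hat\beta_{B_2}=0)\to1$.*
3. *Asymptotic distribution: for fixed $B_1$,*
$$\sqrt m(\hat\beta_{B_1}-\beta_{0,B_1})\to_dN(0,\Omega_{11}^{-1}\Gamma_{11}\Omega_{11}^{-1}),$$
*where $\Omega_{11}$ and $\Gamma_{11}$ are the $B_1\times B_1$ blocks of $\Omega$ and $\Gamma$.*

*The conclusions remain true if (C4) is dropped and (C5) is replaced by $d_m^2/m\to0$.*

Here "fixed $B_1$" means that $B_1$, and the law of the data restricted to the variables in $B_1$, do not change with $m$.

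Ahn et al (2018) mention (B) when they discuss (C6), but do not list it as a condition. It is usually redundant.

**Lemma 2** *Conditions (C0), (C1), (C3) and (C6) imply (B) in each of the following cases:*

*(a) the variables do not depend on time;*

*(b) $\nu>(1-\gamma)/(2-\gamma)$, and in particular $\nu\ge1/2$.*

**Remark 1** Case (b) includes the values $1\le\nu\le2$ used in practice. The remaining case has time-dependent variables and $\nu\le(1-\gamma)/(2-\gamma)$. There (B) is an additional assumption, and Section A.5 shows that part 2 can fail without it.

## 3 Conclusion

Under the conditions of Theorem 1, the oracle property follows from convexity, one stationarity equation, and the two estimates of Lemma 1. The proof applies to every global minimizer, although it does not show that a particular algorithm finds one. It also shows that (C0), (C3), (C6) and (B) together keep $|B_1|$ bounded, so the dimension grows only through zero coefficients. A growing number of non-zero coefficients would require a condition weaker than (C6).

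## Appendix

### A.1 Conditions

For $r=0,1,2$, let

$$R_{ij}(\beta,t)=w_{ij}(t)Y_{ij}(t)e^{\beta^TZ_{ij}(t)},\qquad S^{(r)}(\beta,t)=m^{-1}\sum_{i,j}R_{ij}(\beta,t)Z_{ij}(t)^{\otimes r},\qquad s^{(r)}=ES^{(r)}.$$

An omitted argument $\beta$ means $\beta_0$. Define

$$\mathbf e=s^{(1)}/s^{(0)},\qquad \mathbf v=s^{(2)}/s^{(0)}-\mathbf e^{\otimes2},\qquad \Omega=\int_0^\tau\mathbf v\,s^{(0)}\lambda_{10}\,dt.$$

The contribution of cluster $i$ to the limit in (1) is

$$D_i=\sum_j\int_0^\tau\{(Z_{ij}-\mathbf e)w_{ij}\,dM_{ij}+(\mathbf q/\pi)\,dM^c_{ij}\}.$$

Here $dM_{ij}=dN_{ij}-Y_{ij}e^{\beta_0^TZ_{ij}}\lambda_{10}dt$, the process $M_{ij}^c$ is the marginal censoring martingale, $\pi(u)$ is the expected number at risk of censoring in a cluster, and

$$\mathbf q(u)=-E\sum_j\int_0^\tau(Z_{1j}-\mathbf e)w_{1j}I(X_{1j}<u\le t)\,dM_{1j}(t).$$

Conditions (C1)–(C7) are those of Ahn et al (2018). Condition (C0) collects conventions that we read as implicit there.

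- **(C0)** $n_i\le\bar n$ for a constant $\bar n$, every variable belongs to a group, and $\min_kc_k\gtrsim1$.
- **(C1)** $\int_0^\tau\lambda_{10}\,dt<\infty$, and $|Z_{ijq}(0)|+\int_0^\tau|dZ_{ijq}|\le M$ for all $i,j,q$.
- **(C2)** For a neighborhood $\mathcal B$ of $\beta_0$, $\|S^{(r)}-s^{(r)}\|\to_p0$ uniformly on $\mathcal B\times[0,\tau]$. Also $\|m^{-1}\sum_i\mathrm{Var}(D_i)-\Gamma\|\to0$, where the eigenvalues of $\Gamma$ are bounded away from zero and infinity.
- **(C3)** On $\mathcal B\times[0,\tau]$, each $s^{(r)}$ is bounded and is continuous in $\beta$ uniformly in $t$, and $s^{(0)}$ is bounded away from zero. There are positive constants $b,C_3,C_4$ with $|\beta_{j0}|\ge b$ on $B_1$ and $C_3I\preceq\Omega\preceq C_4I$.
- **(C4)** $E(D_{ij}^2D_{ij'}^2)$ is uniformly bounded, as is the number of groups containing a given variable.
- **(C5)** $d^4/m\to0$.
- **(C6)** $\sum_{k\le K_1}c_k\big(\sum_{j\in A_k\cap B_1}|\beta_{j0}|^{1-\nu}\big)^{\gamma-1}\sum_{j\in A_k\cap B_1}|\beta_{j0}|^{\nu}=O(1)$.
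- **(C7)** $\lambda_m/\sqrt m\to0$, $\max_j|\tilde\beta_j-\beta_{j0}|=O_p(a)$, and
$$\min\big(\lambda_mm^{(\nu-1)/2}d^{-(1+\nu)/2},\ \lambda_mm^{\gamma(\nu-1)/2}d^{-1+\gamma(1-\nu)/2}\big)\to\infty.$$

The last requirement can be rewritten as

$$\lambda_m\min\{a^{1-\nu},a^{\gamma(1-\nu)}\}/d\to\infty.\tag{2}$$

### A.2 Proof of Theorem 1

By (C3) and (B), $|\beta_{j0}|\asymp1$ on $B_1$. Thus (C6) says that $\sum_{k\le K_1}c_k|A_k\cap B_1|^\gamma\lesssim1$. Since $|B_1|^\gamma\le\sum_{k\le K_1}|A_k\cap B_1|^\gamma$, (C0) gives

$$|B_1|\lesssim1,\qquad\sum_{k\le K_1}c_k\lesssim1.\tag{3}$$

In particular $\|\beta_0\|_1\lesssim1$, and Lemma 1 applies.

Fix $\eta>0$. By Lemma 1 and (C7), for large $m$ the following hold on an event of probability at least $1-\eta$, with constants that may depend on $\eta$:

$$\|\nabla l(\beta_0)\|\lesssim ma,\qquad \tfrac12C_3mI\preceq\nabla^2l(\beta)\preceq2C_4mI\ \text{ for }\|\beta-\beta_0\|\le m^{-1/4},\tag{4}$$

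$$\omega_j\asymp1\ \ (j\in B_1),\qquad\omega_j\gtrsim a^{-\nu}\ \ (j\in B_2).\tag{5}$$

We work on this event. As $\eta$ is arbitrary, this suffices.

*Consistency.* Suppose that $\mathcal L_m(\beta)\le\mathcal L_m(\beta_0)$, and that $\rho=\|\beta-\beta_0\|>0$. Every coordinate satisfies $|\beta_j|\ge(1-\rho/b)_+|\beta_{j0}|$. The penalty is increasing in each $|\beta_j|$ and homogeneous of degree $\gamma<1$, so

$$P_m(\beta)\ge(1-\rho/b)_+^\gamma P_m(\beta_0)\ge(1-\rho/b)P_m(\beta_0).$$

By (3) and (5), $P_m(\beta_0)\lesssim\lambda_m\lesssim ma$.

Let $s=\min(\rho,m^{-1/4})$. By convexity, the slope of $l$ from $\beta_0$ to $\beta$ is at least its slope over the initial part of that segment of length $s$. Hence (4) gives

$$\tfrac14C_3ms-\|\nabla l(\beta_0)\|\le\frac{l(\beta)-l(\beta_0)}{\rho}\le\frac{P_m(\beta_0)}{b}\lesssim ma.$$

Thus $s\lesssim a$. Since $d^2/m\to0$ means $a=o(m^{-1/4})$, for large $m$ we have $\rho=s\lesssim a$. The closed non-empty set $\{\beta:\mathcal L_m(\beta)\le\mathcal L_m(\beta_0)\}$ is therefore bounded. So a global minimizer exists, and each one satisfies $\|\hat\beta-\beta_0\|\lesssim a$. This proves part 1.

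By (4), it follows that $\|\nabla l(\hat\beta)\|\lesssim ma$. Let $x_k=\sum_{j\in A_k}\omega_j|\hat\beta_j|$. The objective is differentiable in each non-zero coordinate of $\hat\beta$, so

$$|\partial_jl(\hat\beta)|=\gamma\lambda_m\omega_j\sum_{k:\,j\in A_k}c_kx_k^{\gamma-1}\qquad\text{whenever }\hat\beta_j\ne0.\tag{6}$$

*Selection.* Suppose that $J=\{j\in B_2:\hat\beta_j\ne0\}$ is not empty, and put $u=a\|\omega_J\|$. By (5), $u\gtrsim a^{1-\nu}$. By the Cauchy-Schwarz inequality, every group satisfies

$$x_k\le\sum_{j\in B_1}\omega_j|\hat\beta_j|+\|\omega_J\|\,\|\hat\beta_J\|\lesssim1+u.$$

So (6) and (C0) give $|\partial_jl(\hat\beta)|\gtrsim\lambda_m\omega_j(1+u)^{\gamma-1}$ for $j\in J$. Taking the Euclidean norm over $J$ and multiplying by $a$,

$$d=ma^2\gtrsim a\|\nabla l(\hat\beta)\|\gtrsim\lambda_mu(1+u)^{\gamma-1}\ge\tfrac12\lambda_m\min(u,u^\gamma)\gtrsim\lambda_m\min\{a^{1-\nu},a^{\gamma(1-\nu)}\}.$$

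This contradicts (2) for large $m$, which proves part 2.

*Asymptotic distribution.* Let $j\in B_1$. For large $m$ we have $|\hat\beta_j|\ge b/2$, so $x_k\gtrsim1$ for every group containing $j$. Then (6), (3) and (5) give $|\partial_jl(\hat\beta)|\lesssim\lambda_m=o(\sqrt m)$. Integrate the Hessian along the segment from $\beta_0$ to $\hat\beta$, using $\hat\beta_{B_2}=0$ and Lemma 1. This yields

$$o_p(1)=m^{-1/2}\nabla_{B_1}l(\hat\beta)=m^{-1/2}\nabla_{B_1}l(\beta_0)+\{\Omega_{11}+o_p(1)\}\sqrt m(\hat\beta_{B_1}-\beta_{0,B_1}).$$

Because $\beta_0^TZ_{ij}$ involves only the variables in $B_1$, the vector $\nabla_{B_1}l(\beta_0)$ is the gradient in the fixed, correctly specified model with those variables alone. By (1), $m^{-1/2}\nabla_{B_1}l(\beta_0)\to_dN(0,\Gamma_{11})$. Slutsky's theorem gives part 3. ∎

### A.3 Proof of Lemma 1

By (C1), $\|Z_{ij}(t)\|\le M\sqrt d$ and $e^{\beta_0^TZ_{ij}(t)}\asymp1$. Hence $I(X_{ij}>\tau)\lesssim R_{ij}(t)\lesssim1$. Since $P(X_{ij}>\tau)>\delta\delta_c$, we have $\inf_tS^{(0)}(t)\gtrsim1$ with probability tending to one.

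Let $\bar{\mathbf e}(t)$ and $\bar{\mathbf v}(t)$ be the mean and covariance of the vectors $Z_{ij}(t)$ under weights proportional to $R_{ij}(t)$. Define $\hat{\mathbf e}(\beta,t)$ and $\hat{\mathbf v}(\beta,t)$ likewise, with weights proportional to $\hat w_{ij}Y_{ij}e^{\beta^TZ_{ij}}$. Write $\mathbb Af=m^{-1}\sum_{i,j}\Delta_{ij}f_{ij}(X_{ij})$ for the sum over observed events divided by $m$. Then $\mathbb A1\le\bar n$, and

$$-m^{-1}\nabla l(\beta_0)=\mathbb A\{Z-\hat{\mathbf e}(\beta_0)\},\qquad m^{-1}\nabla^2l(\beta)=\mathbb A\hat{\mathbf v}(\beta).$$

We pass from $(\mathbf e,\mathbf v)$ to $(\bar{\mathbf e},\bar{\mathbf v})$, and then to $(\hat{\mathbf e},\hat{\mathbf v})$. The first two steps use the fact that a sum of at most $m$ independent centered vectors, each of norm at most $L$, has mean square at most $mL^2$.

*Population moments.* Given $Z_{ij}$, an observed cause 1 event falls in $dt$ with probability

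$$G(t)\,dF_1(t\mid Z_{ij})=E\{R_{ij}(t)\mid Z_{ij}\}\lambda_{10}(t)\,dt.\tag{7}$$

Therefore $E\,\mathbb A(Z-\mathbf e)=\int_0^\tau(s^{(1)}-\mathbf es^{(0)})\lambda_{10}\,dt=0$ and $E\,\mathbb A\mathbf v=\Omega$. Both quantities are averages of $m$ independent cluster terms, of norm $\lesssim\sqrt d$ and Frobenius norm $\lesssim d$ respectively. So

$$\|\mathbb A(Z-\mathbf e)\|=O_p(a),\qquad\|\mathbb A\mathbf v-\Omega\|_F=O_p(d/\sqrt m).\tag{8}$$

*Leaving out one cluster.* For $r=1,2$,

$$\frac{S^{(r)}}{S^{(0)}}-\frac{s^{(r)}}{s^{(0)}}=\frac1{mS^{(0)}}\sum_{i}\xi_i,\qquad\xi_i=\sum_jR_{ij}\Big(Z_{ij}^{\otimes r}-\frac{s^{(r)}}{s^{(0)}}\Big).$$

At each fixed $t$, the $\xi_i(t)$ are independent and centered, with $\|\xi_i(t)\|_F\lesssim d^{r/2}$. Conditioning on cluster $i$ fixes $X_{ij}$ and $\xi_i$, and leaves the other $m-1$ terms independent and centered. Hence

$$E\Big\|\sum_{i'}\xi_{i'}(X_{ij}\wedge\tau)\Big\|_F\lesssim d^{r/2}\sqrt m.$$

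Markov's inequality and the lower bound on $S^{(0)}$ give $\mathbb A\|S^{(r)}/S^{(0)}-s^{(r)}/s^{(0)}\|_F=O_p(d^{r/2}/\sqrt m)$. Since $\|\bar{\mathbf e}^{\otimes2}-\mathbf e^{\otimes2}\|_F\le2M\sqrt d\,\|\bar{\mathbf e}-\mathbf e\|$, we obtain

$$\mathbb A\|\bar{\mathbf e}-\mathbf e\|=O_p(a),\qquad\mathbb A\|\bar{\mathbf v}-\mathbf v\|_F=O_p(d/\sqrt m).\tag{9}$$

*Reweighting.* We use the usual rate of the Kaplan-Meier estimator, which is verified for clustered data at the end of the proof:

$$\varepsilon=2\sup_{t\le\tau}|\log\{\hat G(t)/G(t)\}|=O_p(m^{-1/2}).\tag{10}$$

Replacing $(w,\beta_0)$ by $(\hat w,\beta)$ multiplies each weight by a factor in $[e^{-\kappa},e^\kappa]$, where $\kappa=\varepsilon+M\sqrt d\,\|\beta-\beta_0\|$. Each normalized weight thus changes by a factor in $[e^{-2\kappa},e^{2\kappa}]$. A variance is the smallest mean squared deviation from a constant, so it changes by a factor in the same interval. Consequently, for all $t\le\tau$,

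$$\|\hat{\mathbf e}(\beta_0,t)-\bar{\mathbf e}(t)\|\le(e^{2\varepsilon}-1)M\sqrt d=O_p(a),\qquad e^{-2\kappa}\bar{\mathbf v}(t)\preceq\hat{\mathbf v}(\beta,t)\preceq e^{2\kappa}\bar{\mathbf v}(t).$$

The first bound, with (8) and (9), gives $\|\nabla l(\beta_0)\|=O_p(ma)$. Also $\|\mathbb A\bar{\mathbf v}-\Omega\|\to_p0$ by (8) and (9), and $\kappa\le\varepsilon+M\sqrt d\,m^{-1/4}\to_p0$ on the ball in the lemma. As $\|\Omega\|\le C_4$, the second bound gives the claim for the Hessian.

It remains to verify (10). Let $m\hat\pi(t)$ be the number at risk of censoring at $t$, and let $m\hat H(t)$ be the number censored by $t$. Put $H=E\hat H$, and note that $\pi=E\hat\pi\ge\delta\delta_c$. An empirical distribution function based on $m$ independent observations has uniform error above $x/\sqrt m$ with probability at most $2e^{-2x^2}$ (Massart, 1990). Applying this to each of the at most $\bar n$ positions in a cluster shows that $\hat\pi-\pi$ and $\hat H-H$ are uniformly $O_p(m^{-1/2})$.

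The censoring hazards $\hat\Lambda^c=\int d\hat H/\hat\pi$ and $\Lambda^c=\int dH/\pi$ satisfy

$$\hat\Lambda^c-\Lambda^c=\int\frac{d(\hat H-H)}{\hat\pi}+\int\Big(\frac1{\hat\pi}-\frac1\pi\Big)dH,\qquad\frac{\hat G(t)}{G(t)}-1=-\int_{[0,t)}\frac{\hat G(u)}{G(u+)}\,d(\hat\Lambda^c-\Lambda^c)(u).$$

The second identity is the Duhamel equation (Gill and Johansen, 1990). The functions $1/\hat\pi$ and $\hat G(u)/G(u+)$ have supremum and total variation $O_p(1)$. Integrating by parts in the two identities in turn gives (10). ∎

### A.4 Proof of Lemma 2

(a) Let $\Lambda(t)=\int_0^t\lambda_{10}\,du$ and $\theta_j=e^{\beta_0^TZ_{1j}}$. The quantity $\beta_0^T\mathbf v(t)\beta_0$ is a weighted variance of $\log\theta_j$, so it is at most the weighted mean square about $-\log\Lambda(t)$. By (7), $G\le1$, and the substitution $x=\theta_j\Lambda(t)$,

$$C_3\|\beta_0\|^2\le\beta_0^T\Omega\beta_0\le E\sum_j\int_0^\tau\{\log(\theta_j\Lambda)\}^2\,\theta_je^{-\theta_j\Lambda}\,d\Lambda\le\bar n\int_0^\infty(\log x)^2e^{-x}dx<\infty.$$

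(b) Let $y_k=\sum_{j\in A_k\cap B_1}|\beta_{j0}|^\nu$ and $p=\max\{1,(1-\nu)/\nu\}$. Since $|\beta_{j0}|\ge b$, $\nu p\ge1-\nu$ and $p\ge1$,

$$\sum_{j\in A_k\cap B_1}|\beta_{j0}|^{1-\nu}\lesssim\sum_{j\in A_k\cap B_1}|\beta_{j0}|^{\nu p}\le y_k^p.$$

Then (C0) and (C6) give $y_k^{1-p(1-\gamma)}\lesssim1$ for all $k\le K_1$. The exponent is positive when $\nu>(1-\gamma)/(2-\gamma)$, so the $y_k$ are uniformly bounded and (B) follows. ∎

### A.5 Condition (B) cannot be omitted

This example is not used in the proofs above. Let $\nu\le(1-\gamma)/(2-\gamma)$. Take $d=2$, one group with $c_1=1$, $n_i=1$, $\tau=1$ and $\lambda_{10}=1$, with no censoring or competing events in $[0,1]$. Let $\beta_0=(h,0)^T$ with $h\ge2$. The first variable is the indicator that $t$ lies in a uniformly placed arc of length $e^{-h}$, with $[0,1]$ viewed as a circle. The second variable is an independent random sign.

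The cumulative hazard is at most 2. At every $t$, each of the two values of the first variable contributes between $e^{-2}/2$ and 1 to $s^{(0)}(t)$. Hence $\Gamma=\Omega$ is diagonal, and (C0)–(C6) hold with constants free of $h$.

Take $\tilde\beta=(h,m^{-1/2})^T$ and $\lambda_m=m^{(1-\nu)/2}\log h$. For fixed $h$, the proof of part 1 applies, because it does not use (2). If $\hat\beta_2=0$, minimality in the second coordinate requires $|\partial_2l(\hat\beta)|\le\gamma\lambda_m\omega_2x_1^{\gamma-1}$. Since $\Omega_{21}=0$, Lemma 1 turns this into

$$m^{-1/2}|\partial_2l(\beta_0)|\le\gamma h^{-(1-\nu)(1-\gamma)}\log h+o_p(1).$$

By (1), $m^{-1/2}\partial_2l(\beta_0)$ is asymptotically normal, with variance bounded away from zero uniformly in $h$. Therefore $\limsup_mP(\hat\beta_2=0)\to0$ as $h\to\infty$. Letting $h=h_m\to\infty$ slowly enough gives a sequence of models that satisfies (C0)–(C7) and has $P(\hat\beta_2=0)\to0$.
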